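\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{{\Large\bf Optimal control of quantum stochastic systems in fermion fields: Bosonization and generic nonexistence of optimal controls}}
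\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finitely many observables driven by fermion Brownian motions, with bounded Lipschitz coefficients, scalar initial data and tracial costs. The control is operator-valued and may multiply the noise by arbitrary adapted unitaries. We prove, without convexity, that the optimal value is the limit of the values of classical control problems for $N\times N$ matrices. We then prove that, unless the noise coefficient vanishes at the initial state, there is no optimal control after a generic bounded path functional is added to the cost. This remains true if the Clifford algebra may be enlarged. In every dimension we also give explicit smooth terminal costs, for a system with a convex control domain, whose value is known and is not attained. In contrast, if the noise is uncontrolled, the drift is affine in the control, and the running cost and the domain are convex in the control, the value is attained in an enlarged algebra.
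\end{abstract}

\section{Introduction}\label{Intro}
Wang and Wang \cite{WW1,WW2} studied a Pontryagin-type maximum principle for quantum stochastic differential equations (QSDEs, for short) in fermion fields. Their control enters the noise, so a second-order adjoint equation is needed, and \cite{WW2} treats this equation by the relaxed transposition method. Like every necessary condition, the maximum principle starts from an optimal pair. The present paper asks whether such a pair exists, and how the optimal value can be found when it does not.

We first recall the quantum probability space. Let $\mathscr H=L^2(\R^+;\mathbb C^d)$. For real $v\in\mathscr H$, let $\Psi(v)$ be the sum of the creation and annihilation operators on the anti-symmetric Fock space over $\mathscr H$. These fields satisfy the canonical anti-commutation relation (CAR, for short)
\[
\Psi(v)\Psi(v')+\Psi(v')\Psi(v)=2\langle v,v'\rangle .
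\]
They generate the von Neumann algebra $\CC$, on which the vacuum state $m$ is a faithful normal trace. The fields supported in $[0,t]$ generate $\CC_t$, and the grading $\Upsilon$ is the automorphism with $\Upsilon\Psi(v)=-\Psi(v)$. The fermion Brownian motions \cite{BSW} are $W_k(t)=\Psi(\chi_{[0,t]}\mathbf e_k)$, $1\le k\le d$.

Fix $T>0$ and $x_0\in\R^n$. We consider observables $x=(x_1,\dots,x_n)$ governed by
\begin{equation}\label{system}
\left\{
\begin{aligned}
dx_i&=D_i(x,u)\,dt+\sum_{k=1}^d\big\{F_{ik}(x,u)w_k\,dW_k+dW_k\,w_k^*F_{ik}(x,u)^*\big\},\\
x(0)&=x_0 .
\end{aligned}\right.
\end{equation}
For $n=d=1$ this has the form of the system in \cite{WW2}, with the two noise coefficients adjoint to each other. A \emph{control} is a measurable adapted process $\alpha=(u,w)$. Each $u_l(t)$, $1\le l\le\ell$, is self-adjoint with spectrum in a given nonempty compact set $K_l\subset\R$, and each $w_k(t)$ is an arbitrary unitary. This freedom in $w$ is our main structural assumption. It holds, for example, when the operator multiplying $dW$ ranges over the unit ball or over the unitary group.

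A \emph{bounded expression} is a noncommutative polynomial in the $u_l$ and in finitely many operators $f(\lambda\cdot x)$, where $\lambda$ is a real vector and $f:\R\to\mathbb C$ is bounded and Lipschitz. In a general \emph{expression} the $x_i$ themselves may also occur. Throughout, $D_i=D_i^*$ and $F_{ik}$ are bounded expressions. No differentiability is assumed. A \emph{cost} is a functional
\begin{equation}\label{cost}
\J(\alpha)=\re m\Big(\int_0^TL(x(t),u(t))\,dt+h\big(x(\tau_1),\dots,x(\tau_r)\big)\Big),
\end{equation}
where $L$ and $h$ are expressions in the displayed variables and $\tau_1,\dots,\tau_r\in[0,T]$.

In classical existence theory the probability space is part of the control. We allow the same here. A \emph{tracial algebra} is a von Neumann algebra with a faithful normal tracial state, always denoted by $m$.

\begin{defn}
A \emph{Fermi basis} consists of a tracial algebra $\M$, an increasing family $(\M_t)_{0\le t\le T}$ of unital von Neumann subalgebras, a trace-preserving involutive $*$-automorphism $\Upsilon$ leaving each $\M_t$ invariant, and self-adjoint $W_k(t)\in\M_t$, such that
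\begin{gather*}
\Upsilon W_k(t)=-W_k(t),\qquad W_k(t)W_l(s)+W_l(s)W_k(t)=2\min(s,t)\mathbf 1_{k=l},\\
(W_k(t)-W_k(s))\,a=\Upsilon(a)\,(W_k(t)-W_k(s)),\qquad a\in\M_s,\ s\le t.
\end{gather*}
Let $B$ be a classical $d$-dimensional Brownian motion with natural filtration $(\mathcal F_t)$. The \emph{Bose basis} over a tracial algebra $\N$ is given by $\M_t=L^\infty(\mathcal F_t)\bar\otimes\N$, $\Upsilon=\mathrm{id}$ and $W=B$.
\end{defn}

Both $\CC$ and $\N\bar\otimes\CC$ are Fermi bases, and \eqref{system}--\eqref{cost} make sense on every basis. A tracial algebra is \emph{embeddable}, in the sense of Connes, if each finite tuple in it has \emph{matrix models}. These are uniformly bounded tuples in $M_N=M_N(\mathbb C)$ whose $*$-moments, for the normalized trace, converge to those of the tuple as $N\to\infty$. The algebras $M_N$ and $\CC$ are embeddable, and so are tracial ultraproducts of embeddable algebras. We obtain three formulations
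\[
\A_s\subset\A_e\subset\A_w,
\]
consisting of the controls on $\CC$ (the strong formulation, as in \cite{WW1,WW2}), on embeddable Fermi bases, and on all Fermi bases. Let $V_s\ge V_e\ge V_w$ be the corresponding infima of the cost.

Let $v_N$ be the infimum on the Bose basis over $M_N$. It is the value of an ordinary stochastic control problem in dimension $nN^2$. In particular, if $h$ depends only on $x(T)$, then $v_N=v(0,x_0I_N)$, where the classical value function $v$ is a viscosity solution \cite{FS} of
\[
\partial_tv+\min_{u,w}\Big\{v_x[D]+\frac12\sum_kv_{xx}[\Sigma_k,\Sigma_k]+\re m(L)\Big\}=0,\qquad v(T,\cdot)=\re m(h),
\]
with $\Sigma_k=(F_{ik}w_k+w_k^*F_{ik}^*)_{i=1}^n$.

For classical diffusions, weak optimal controls exist under compactness and convexity hypotheses, whether or not the diffusion is controlled \cite{ENJ,HL}. Under standard assumptions the strong and weak values agree \cite{ET}. In fermion fields, optimal feedback for linear quadratic problems was studied in \cite{WWZ}. The closest noncommutative results concern other models. Gangbo, Jekel, Nam and Palmer introduced the infimum over enlarged tracial algebras for free stochastic control \cite{GJNP1}. They identified it with a large-$N$ limit when the control acts in the drift and the costs are $E$-convex \cite{GJNP2}. Hopper and Tse \cite{HT} obtained relaxed minimizers for the controlled Liouville--von Neumann equation, including versions with noise.

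Our first result requires no convexity.

\begin{thm}[Bosonization]\label{thm-value}
For the system \eqref{system} and every cost \eqref{cost},
\[
V_s=V_e=\inf_Nv_N=\lim_{N\to\infty}v_N .
\]
\end{thm}

Thus the value does not depend on the statistics of the noise. Individual trajectories do depend on it, and this destroys existence. Consider the self-adjoint bounded expressions $g$ in finitely many of the variables $x_i(t)$, $0\le t\le T$. Put $\|g\|=\sup\|g(y)\|_\infty$, where $y=(y_i(t))$ runs over all self-adjoint families in all tracial algebras. Let $\G$ be the real Banach space obtained by completion. Its elements are noncommutative analogues of bounded continuous functionals on path space. For $g\in\G$ put
\[
\J_g(\alpha)=\J(\alpha)+m(g(x)).
\]

\begin{thm}[Generic nonexistence]\label{thm-generic}
Assume that $F_{ik}(x_0,u^0)\ne0$ for some $i,k$ and some $u^0\in\prod_lK_l$. Let $\J$ be any cost. Then, for all $g$ in a dense $G_\delta$ subset of $\G$, the functional $\J_g$ has no minimizer in any of $\A_s$, $\A_e$, $\A_w$.
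\end{thm}

The perturbations in this theorem depend on the path and are small only in the uniform norm. Nonexistence also occurs, in a stable way, for smooth terminal costs. For a word $f=e^{\ii\lambda_1x_{j_1}}\cdots e^{\ii\lambda_rx_{j_r}}$ with real $\lambda$'s, put $\|f\|_\circ=|\lambda_1|+\dots+|\lambda_r|$. For a finite sum $\psi=\sum_\nu c_\nu f_\nu$ of words, put
\[
[\psi]=\sum_\nu|c_\nu|\big(\|f_\nu\|_\circ^2+\|f_\nu\|_\circ^4\big),
\qquad\text{and let}\qquad
\Phi(x)=\sum_{i=1}^nx_i^2+2^{-n}\sum_{\epsilon\in\{\pm1\}^n}(\epsilon\cdot x)^4 .
\]

\begin{thm}\label{thm-explicit}
Let $d=n$, and consider
\begin{equation}\label{ball}
dx_i=\tfrac12\,(a_i\,dW_i+dW_i\,a_i^*),\qquad x(0)=x_0,
\end{equation}
with measurable adapted controls satisfying $\|a_i(t)\|_\infty\le1$. Let $\J=\re m(h(x(T)))$, where $h=\psi-\kappa\Phi$ and $\kappa>[\psi]$. Then
\[
V_s=V_e=V_w=\re\E\,h(x_0+B(T)),
\]
and no control on any Fermi basis attains this value.
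\end{thm}

The corresponding classical problem has the same value and is solved by $a\equiv1$. The next result shows that the obstruction comes from the control of the noise, that is, from the feature which makes the second-order adjoint equation necessary.

\begin{thm}\label{thm-exist}
Restrict the controls to $w\equiv1$. Assume that $F$ does not depend on $u$, that each $K_l$ is an interval, that $D$ is affine in $u$, and that $u\mapsto\re m(L(x,u))$ is convex in every tracial algebra. Then, for every $\J_g$ with $g\in\G$, we have $V_s=V_e$, and the infima over $\A_e$ and over $\A_w$ are attained.
\end{thm}

Some of the tools have well-known precedents. Hudson and Parthasarathy \cite{HP} relate boson and fermion calculus through the parity process, which does not belong to $\CC$ and so cannot serve as a control. Changing statistics by commutation signs goes back to Speicher \cite{Sp}. That the fermionic derivative is a graded commutator is standard; see \cite{CL}. The estimate behind Theorem \ref{thm-explicit} is in the spirit of the fourth moment theorem \cite{NP}. The existence part of Theorem \ref{thm-exist} is a relaxation result of the same kind as those in \cite{HT}.

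Section \ref{Pre} collects estimates that hold on all bases. Section \ref{Value} proves Theorem \ref{thm-value} by converting each type of noise into the other. Theorems \ref{thm-generic}, \ref{thm-explicit} and \ref{thm-exist} are proved in Section \ref{Exist}.

\medskip
\noindent\textbf{\emph{Notations.}}
\begin{itemize}
\item $\|a\|_p=m(|a|^p)^{1/p}$, and $\|a\|_\infty$ is the operator norm. Norms of tuples are sums of norms.
\item $L^2_{\mathbb A}$ is the space of strongly measurable, adapted, square integrable maps $[0,T]\to L^2(\M)$.
\item For a mesh $\delta=T2^{-q}$ we write $t_j=j\delta$, $I_j=[t_j,t_{j+1})$ and $\Delta_jx=x(t_{j+1})-x(t_j)$.
\item $\C$ is a constant depending only on the system and on the costs under consideration. It never depends on the basis, the control or the mesh.
\end{itemize}

\section{Preliminaries}\label{Pre}
In this section the basis may be of either type. Let $s<t$, $\Delta_k=W_k(t)-W_k(s)$ and $a\in\M_s$. Then
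\begin{equation}\label{orth}
m(a\Delta_k)=0,\qquad m(a\Delta_k\Delta_l)=\mathbf 1_{k=l}(t-s)\,m(a).
\end{equation}
On a Bose basis this follows from independence. On a Fermi basis $\Delta_k^2=t-s$. Moreover, the product of the normalized increments of $W_k$ over the two halves of $[s,t]$ is a unitary. It commutes with $\M_s$ and with $\Delta_l$ for $l\ne k$, and it anti-commutes with $\Delta_k$. Conjugation by it gives \eqref{orth}.

Hence stochastic integrals are defined on $L^2_{\mathbb A}$ as in \cite{BSW}, and
\begin{equation}\label{ito}
\begin{gathered}
\Big\|\sum_k\int_s^ta_k\,dW_k\Big\|_2^2=\sum_k\int_s^t\|a_k\|_2^2\,dr,\\
\Big\|\int_s^ta\,dW_k\Big\|_p\le\C_p\sqrt{t-s}\,\sup_r\|a(r)\|_\infty,\qquad 2\le p<\infty .
\end{gathered}
\end{equation}
The second estimate follows from the inequality $\|\sum d_j\|_p\le\C_p(\sum\|d_j\|_p^2)^{1/2}$ for martingale differences, a consequence of the Burkholder--Gundy inequality of Pisier and Xu \cite{PX}. The system \eqref{system} can be written as
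\[
dx_i=D_i\,dt+\sum_k\Sigma_{ik}\,dW_k,\qquad \Sigma_{ik}=F_{ik}w_k+\Upsilon\big((F_{ik}w_k)^*\big).
\]
Note that $\Sigma_{ik}^*=\Upsilon(\Sigma_{ik})$.

For self-adjoint $a,b\in L^2(\M)$ we have
\begin{equation}\label{lip}
\|f(a)-f(b)\|_2\le\operatorname{Lip}(f)\|a-b\|_2,
\end{equation}
by the joint spectral theorem for left multiplication by $a$ and right multiplication by $b$. Thus bounded expressions are bounded in operator norm and $L^2$-Lipschitz in $(x,u)$. By H\"older's inequality, the trace of any expression is $L^2$-Lipschitz on sets that are bounded in every $L^p$, $p<\infty$.

Suppose that $u=u_j\in\M_{t_j}^\ell$ on each $I_j$, while $w$ is arbitrary. The \emph{Euler scheme} of the control is given by $y_0=x_0$ and
\begin{equation}\label{euler}
\begin{gathered}
y_{j+1}=y_j+\delta D(y_j,u_j)+\sum_k\big\{F_k(y_j,u_j)\zeta_{jk}+\zeta_{jk}^*F_k(y_j,u_j)^*\big\},\\
\zeta_{jk}=\int_{I_j}w_k\,dW_k,
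\end{gathered}
\end{equation}
where $F_k=(F_{ik})_i$. Its cost is
\[
\J^\delta=\re m\Big(\delta\sum_jL(y_j,u_j)+h(y_{\lfloor\tau_1/\delta\rfloor},\dots,y_{\lfloor\tau_r/\delta\rfloor})\Big).
\]

\begin{lem}\label{lem-est}
The equation \eqref{system} has a unique adapted $L^2$-continuous self-adjoint solution, and the following hold.

{\rm(1)} $\|x(t)-x(s)\|_p\le\C_p|t-s|^{1/2}$ and $\|y_j\|_p\le\C_p$ for $p<\infty$.

{\rm(2)} $|\J(\alpha)-\J(\alpha')|\le\C\|\alpha-\alpha'\|_{L^2_{\mathbb A}}$ for controls on the same basis.

{\rm(3)} $|\J-\J^\delta|\le\C\sqrt\delta$ whenever the Euler scheme is defined.

{\rm(4)} Two adapted solutions of \eqref{euler} for $j\ge1$ satisfy $\|y_j-y_j'\|_2\le\C\|y_1-y_1'\|_2$.
\end{lem}
\begin{proof}
Existence and uniqueness follow from Picard iteration, and (1) follows from \eqref{ito}. The maps $D$ and $F_kw_k$ are $L^2$-Lipschitz in $(x,u,w)$. So the It\^o isometry gives
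\[
\|x(t)-x'(t)\|_2^2\le\C\int_0^t\big(\|x-x'\|_2^2+\|\alpha-\alpha'\|_2^2\big)dr,
\]
and Gronwall's inequality gives (2). By (1), $\|x(t)-y_j\|_2\le\C\sqrt\delta+\|x(t_j)-y_j\|_2$ on $I_j$. Therefore
\[
\|x(t_j)-y_j\|_2^2\le\C\delta+\C\delta\sum_{j'<j}\|x(t_{j'})-y_{j'}\|_2^2 .
\]
The discrete Gronwall inequality gives $\|x(t_j)-y_j\|_2\le\C\sqrt\delta$, and hence (3). The same argument gives (4).
\end{proof}

We now explain how to stay inside the control domain. To \emph{round} a candidate $a$ for $u_l$, replace it by $\pi((a+a^*)/2)$, where $\pi:\R\to K_l$ is a Borel nearest point map. To round a candidate $a$ for $w_k$, replace it by a unitary $\tilde a$ with $a=\tilde a|a|$. Such a unitary exists in any tracial algebra with which $a$ is affiliated. In both cases the rounded element $\tilde a$ satisfies
\begin{equation}\label{round}
\|\tilde a-b\|_2\le2\|a-b\|_2\qquad\text{for every admissible value } b.
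\end{equation}
In the first case this follows from \eqref{lip} for the function $\operatorname{dist}(\cdot,K_l)$. In the second case $\re m(b^*a)\le m(|a|)$, so that $\|\tilde a-a\|_2\le\|b-a\|_2$.

The \emph{delayed average} $\bar a$ of $a\in L^2_{\mathbb A}$ equals $\delta^{-1}\int_{I_{j-1}}a\,dt$ on $I_j$ for $j\ge1$, and equals a fixed scalar on $I_0$. It converges to $a$ in $L^2_{\mathbb A}$ as $\delta\to0$. By \eqref{round}, every control is therefore a limit of \emph{step controls}, which are constant on each $I_j$ and scalar on $I_0$.

\begin{defn}
A control $\alpha$ is \emph{approximated} by a class of controls if, for any costs $\J_1,\dots,\J_r$ and any $\varepsilon>0$, the class contains a control $\alpha'$ with $|\J_i(\alpha)-\J_i(\alpha')|<\varepsilon$ for all $i$.
\end{defn}

Each $\J_g$ is a limit of costs, uniformly over all controls on all bases. Hence the $\J_g$ may be included among the $\J_i$ in this definition, and they are continuous on $L^2_{\mathbb A}$.

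\section{The Value of the Control Problem}\label{Value}
\subsection{From fermion noise to classical noise}
The idea is to rotate each fermion increment into a Gaussian direction. Such rotations are implemented by unitaries which commute with the past.

\begin{prop}\label{FtoB}
Every control on a Fermi basis $\M$ is approximated by controls on the Bose basis over the tracial algebra $\M$.
\end{prop}
\begin{proof}
By Lemma \ref{lem-est}, it is enough to take a step control $(u_j,w_j)$ with small mesh $\delta$ and to approximate its Euler costs by Euler costs with the same mesh.

\textbf{Step 1.} We construct a random automorphism of $\M$. Divide $I_j$ into $R\ge2$ equal intervals $I_{jr}$. Let $\gamma_{jkr}$ be the increment of $W_k$ over $I_{jr}$, divided by $\sqrt{\delta/R}$. These are pairwise anti-commuting self-adjoint unitaries. Let $\beta_{jkr}$ be the increment of $B_k$ over $I_{jr}$, and put
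\[
\eta_{jk}=\sum_r\beta_{jkr}\gamma_{jkr},\qquad \rho_{jk}=\Big(\delta^{-1}\sum_r\beta_{jkr}^2\Big)^{1/2}.
\]
Then $\eta_{jk}^2=\delta\rho_{jk}^2$ and
\begin{equation}\label{chi}
\E(\rho_{jk}-1)^2\le\E(\rho_{jk}^2-1)^2=2/R .
\end{equation}

Fix $j,k$. Both $e=\Delta_jW_k/\sqrt\delta$ and $e'=\eta_{jk}/(\rho_{jk}\sqrt\delta)$ are unit vectors in the real span of the $\gamma_{jkr}$, and $e+e'\ne0$ almost surely. The self-adjoint unitary $\nu=(e+e')/\|e+e'\|_2$ satisfies $\nu e=e'\nu$. Hence $z_{jk}=\nu e$ is a unitary with $z_{jk}ez_{jk}^*=e'$. Being a product of two elements of this span, $z_{jk}$ commutes with $\M_{t_j}$ and with all $\gamma_{j'k'r}$ for $(j',k')\ne(j,k)$. In particular, the $z_{jk}$ commute with each other.

Let $z=\prod_{j,k}z_{jk}$ and $\theta(a)=zaz^*$. Then $\theta$ is a trace-preserving $*$-homomorphism from $\M$ to $L^\infty(\mathcal F_T)\bar\otimes\M$, and
\begin{equation}\label{theta}
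\theta(\M_{t_j})\subset L^\infty(\mathcal F_{t_j})\bar\otimes\M,\qquad \theta(\Delta_jW_k)=\eta_{jk}/\rho_{jk}.
\end{equation}

\textbf{Step 2.} Define a control on the Bose basis by
\[
\tilde u=\theta(u_j),\qquad \tilde w_k=\theta(w_{jk})\gamma_{jkr}\qquad\text{on } I_{jr}.
\]
It is adapted by \eqref{theta}, since on this basis all of $\M$ is available at time $0$. Its Euler scheme $\tilde y$ solves \eqref{euler} with $\zeta_{jk}=\theta(w_{jk})\eta_{jk}$. The image $\theta(y)$ of the original scheme solves the same recursion with $\eta_{jk}/\rho_{jk}$ in place of $\eta_{jk}$.

Both $\eta_{jk}$ and $\eta_{jk}/\rho_{jk}$ are independent of $\mathcal F_{t_j}$. They have mean zero, being odd in $\beta$, and they are scalar multiples of the unitary $e'$. For $\mathcal F_{t_j}$-measurable $a$, \eqref{chi} gives
\[
\|a\eta_{jk}\|_2^2=\delta\|a\|_2^2,\qquad \|a(\eta_{jk}-\eta_{jk}/\rho_{jk})\|_2^2\le\frac{2\delta}R\|a\|_2^2 .
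\]
By orthogonality of martingale differences,
\[
\|\tilde y_j-\theta(y_j)\|_2^2\le\frac{\C}R+\C\delta\sum_{j'<j}\|\tilde y_{j'}-\theta(y_{j'})\|_2^2 .
\]
Thus $\|\tilde y_j-\theta(y_j)\|_2\le\C R^{-1/2}$. Since $\theta$ preserves the trace, the two Euler costs differ by at most $\C R^{-1/2}$. Let $R\to\infty$.
\end{proof}

\subsection{From classical noise to fermion noise}
Conversely, multiplying each small fermion increment by an unused field from the past turns it into a classical random sign.

\begin{prop}\label{BtoF}
Let $\alpha$ be a control on the Bose basis over $\N$.

{\rm(1)} It is approximated by controls on the Fermi basis $\N\bar\otimes\CC$.

{\rm(2)} If $\N$ is embeddable, it is approximated by controls on the Bose bases over the $M_N$. For given costs and a given accuracy, every sufficiently large $N$ can be used.

{\rm(3)} If $\N$ is embeddable, it is approximated by controls in $\A_s$.
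\end{prop}
\begin{proof}
\textbf{Step 1.} We may assume that
\[
\alpha=\phi_j(\Delta_0B,\dots,\Delta_{j-1}B)\quad\text{on } I_j,
\]
where $\phi_j$ takes finitely many admissible values in $\N$ and is locally constant outside a closed Lebesgue null set. Indeed, approximate each value of a step control by an $\N$-valued step function of finitely many earlier dyadic increments of $B$, and then round. A control of this form keeps the form when the mesh is refined, so $\delta$ can be taken as small as we wish.

For a real array $\xi=(\xi_{jk})$, solve \eqref{euler} in $\N$ with
\begin{equation}\label{xi}
(u_j,w_j)=\phi_j(\xi_0,\dots,\xi_{j-1}),\qquad \zeta_{jk}=w_{jk}\xi_{jk},
\end{equation}
and let $\Gamma(\xi)$ be the resulting Euler cost. The function $\Gamma$ is almost everywhere continuous and has polynomial growth, and $\J^\delta(\alpha)=\E\,\Gamma((\Delta_jB_k)_{j,k})$.

\textbf{Step 2.} Suppose that $\N$ is embeddable. Take matrix models of the finite tuple of all values of the $\phi_j$, and round them. The rounding errors tend to zero in $L^2$, because the limiting values are admissible. So the rounded tuples are still matrix models. For fixed $\xi$, the number $\Gamma(\xi)$ is obtained from this tuple by algebraic operations, continuous functional calculus on bounded intervals, and the trace. By polynomial approximation, the corresponding functions $\Gamma^N$ converge pointwise to $\Gamma$. They have a common polynomial bound. Dominated convergence and Lemma \ref{lem-est}(3) prove (2).

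\textbf{Step 3.} Let $\N$ be arbitrary. Define $I_{jr}$ and $\gamma_{jkr}\in\CC$ as in the proof of Proposition \ref{FtoB}. Choose an orthonormal family in $L^2(I_0;\R^d)$, indexed by all triples $(j,k,r)$ and orthogonal to all $\chi_{I_{0r}}\mathbf e_k$. Let $c_{jkr}\in\CC_{t_1}$ be the corresponding fields, and put
\[
\epsilon_{jkr}=\ii\,c_{jkr}\gamma_{jkr},\qquad \xi^R_{jk}=\sqrt{\delta/R}\,\sum_r\epsilon_{jkr}\in\CC_{t_{j+1}} .
\]
By the CAR, the $\epsilon_{jkr}$ are commuting self-adjoint unitaries, and every nonempty product of distinct ones has trace zero. They are thus independent symmetric signs. In $\N\bar\otimes\CC$ they commute with $\N$ and are independent of it.

Let $(u_j,w_j)=\phi_j(\xi^R_0,\dots,\xi^R_{j-1})$. Define a control $\alpha^R$ to be any scalar control on $I_0$, and put
\[
u=u_j,\qquad w_k=\ii\,w_{jk}c_{jkr}\qquad\text{on } I_{jr},\quad j\ge1 .
\]
This control is adapted, and $\int_{I_j}w_k\,dW_k=w_{jk}\xi^R_{jk}$ for $j\ge1$. For $j\geq1$ its Euler scheme therefore satisfies the recursion given by \eqref{xi} with $\xi=\xi^R$. After the first step both schemes are within $\C\sqrt\delta$ of $x_0$ in $L^2$. By Lemma \ref{lem-est}(4),
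\[
|\J^\delta(\alpha^R)-\E\,\Gamma(\xi^R)|\le\C\sqrt\delta .
\]
By the central limit theorem, $\xi^R$ converges in law to $(\Delta_jB_k)_{j,k}$, with uniformly bounded moments of every order. Hence $\E\,\Gamma(\xi^R)\to\J^\delta(\alpha)$. Choosing first $\delta$ and then $R$ proves (1).

\textbf{Step 4.} By (2), it suffices to prove (3) for $\N=M_{2^p}$. Add $2p$ further vectors to the orthonormal family in Step 3. Their fields generate a unital copy of $M_{2^p}$ in $\CC_{t_1}$, which commutes with all $\epsilon_{jkr}$ and is independent of them. With this copy in place of $\N$, the control $\alpha^R$ is a control on $\CC$.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{thm-value}}]
Proposition \ref{BtoF}(3) gives $V_s\le v_N$ for every $N$. Propositions \ref{FtoB} and \ref{BtoF}(2) give $\limsup_Nv_N\le V_e$. Since $V_e\le V_s$, the theorem follows.
\end{proof}

\begin{rem}
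One cannot add $V_w$ to Theorem \ref{thm-value}. By \cite{MIP}, some tuple $a$ of self-adjoint contractions in a tracial algebra $\N$ has no matrix models. The moment sequences of such tuples that do have matrix models form a closed convex set. By the Hahn--Banach theorem, there is a polynomial $p$ such that $\re m(p(a))$ is smaller than the infimum of $\re m(p(\cdot))$ over matrix tuples of self-adjoint contractions. Take $K_l=[-1,1]$, $L=p(u)$ and $h=0$. The constant control $u=a$ on $\N\bar\otimes\CC$ shows that $V_w<V_s$.
\end{rem}

\section{The Existence of Optimal Controls}\label{Exist}
\subsection{Generic nonexistence}
Normalized fermion increments are bounded, whereas Gaussian increments are not. We first measure this difference by elements of $\G$.

Choose $C_0\ge1$ such that $\sum_k\|\Sigma_{ik}\|_\infty\le C_0$ for all $i$ and all controls on all bases. With $\delta=T2^{-q}$, put
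\[
\varphi(\lambda)=\min\{1,(|\lambda|/C_0-1)_+\},\qquad g_q=\frac1{n2^q}\sum_{i,j}\varphi\big(\delta^{-1/2}\Delta_jx_i\big).
\]
Then $g_q\in\G$ and $\|g_q\|\le1$. For $g\in\G$ we abbreviate $m(g(x))$ to $g[\alpha]$. We also use the noise energy
\[
\mathcal E(\alpha)=\sum_{i,k}\int_0^T\|\Sigma_{ik}\|_2^2\,dt
=\sum_i\Big\{m(x_i(T)^2)-x_{0,i}^2-2\int_0^Tm(x_iD_i)\,dt\Big\}.
\]
The second equality follows by summing the increments of $\|x_i\|_2^2$ over a fine partition and using \eqref{orth} and \eqref{ito}. It shows that $\mathcal E$ is itself a cost.

\begin{lem}\label{lem-test}
{\rm(1)} For every control $\alpha$ on a Fermi basis, $g_q[\alpha]\to0$ as $q\to\infty$.

{\rm(2)} For every $E>0$ there is $c(E)>0$ such that every control $\alpha$ on a Bose basis with $\mathcal E(\alpha)\ge E$ satisfies $\liminf_qg_q[\alpha]\ge c(E)$.
\end{lem}
\begin{proof}
Let $\bar\Sigma_{ijk}$ be the value on $I_j$ of the delayed average of $\Sigma_{ik}$, taken to be zero on $I_0$. The element $S_{ij}=\delta^{-1/2}\sum_k\bar\Sigma_{ijk}\Delta_jW_k$ is self-adjoint. By the It\^o isometry,
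\[
\delta\sum_{i,j}\|\delta^{-1/2}\Delta_jx_i-S_{ij}\|_2^2\le\C\delta+\C\|\Sigma-\bar\Sigma\|^2_{L^2_{\mathbb A}}\longrightarrow0 .
\]
So \eqref{lip} and the Cauchy--Schwarz inequality give
\begin{equation}\label{gq}
g_q[\alpha]-\frac1{n2^q}\sum_{i,j}m(\varphi(S_{ij}))\longrightarrow0 .
\end{equation}
On a Fermi basis $\|S_{ij}\|_\infty\le C_0$, so that $\varphi(S_{ij})=0$. This proves (1).

For (2), put $\eta=E/(3ndT)$. For large $q$, the average over $(i,j)$ of $\max_k\|\bar\Sigma_{ijk}\|_2^2$ is at least $2\eta$. Hence a proportion at least $\eta/C_0^2$ of the pairs $(i,j)$ admit an index $k$ with $\|\bar\Sigma_{ijk}\|_2^2\ge\eta$.

Fix such $i,j,k$, and let $A=4C_0/\sqrt\eta\ge4$. For $z\in\R^d$ put $S(z)=\sum_lz_l\bar\Sigma_{ijl}$. By independence, $m(\varphi(S_{ij}))$ is the standard Gaussian average of $m(\varphi(S(z)))$. If $A\le z_k\le2A$ and $|z_l|\le1$ for $l\ne k$, then
\[
\|S(z)\|_2\ge3C_0,\qquad \|S(z)\|_\infty\le2AC_0 .
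\]
For these $z$ we have $S(z)^2\le4C_0^2+4A^2C_0^2\varphi(S(z))$, and therefore $m(\varphi(S(z)))\ge5/(4A^2)$. The Gaussian measure of this set of $z$ is positive and depends only on $A$ and $d$. Together with \eqref{gq}, this proves (2).
\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{thm-generic}}]
Let $\A$ be one of $\A_s$, $\A_e$, $\A_w$. By Baire's theorem, it suffices to show that the $g$ for which $\J_g$ has a minimizer in $\A$ lie in a countable union of closed sets with empty interior.

\textbf{Step 1.} For positive integers $\nu,q_0$, let $c_\nu=c(1/\nu)$ be given by Lemma \ref{lem-test}, and define
\begin{align*}
\B_{\nu,q_0}&=\{\alpha\in\A:\ \mathcal E(\alpha)\ge2/\nu,\ g_q[\alpha]\le c_\nu/4\text{ for all } q\ge q_0\},\\
\B_0&=\{\alpha\in\A:\ \mathcal E(\alpha)=0\}.
\end{align*}
By Lemma \ref{lem-test}(1), these countably many classes cover $\A$. For each nonempty class $\B$ among them, put
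\[
Z(\B)=\Big\{g\in\G:\ \inf_{\B}\J_g=\inf_{\A}\J_g\Big\}.
\]
Both infima are finite and $1$-Lipschitz in $g$, so $Z(\B)$ is closed. If $\J_g$ has a minimizer in $\A$, then $g$ belongs to some $Z(\B)$.

\textbf{Step 2.} We claim that each $\B$ has a constant $c>0$ with the following property. For all $g\in\G$, $\alpha\in\B$ and $\varepsilon'>0$, there are $\alpha'\in\A$ and $g'\in\G$ with $\|g'\|\le1$ such that
\begin{equation}\label{sep}
\J_g(\alpha')<\J_g(\alpha)+\varepsilon',\qquad g'[\alpha']>c/2,\qquad \sup_{\beta\in\B}g'[\beta]\le c/4 .
\end{equation}

Let $\B=\B_{\nu,q_0}$ and $c=c_\nu$. Proposition \ref{FtoB} gives a control $\tilde\alpha$ on the Bose basis over the algebra of $\alpha$, with $\J_g(\tilde\alpha)<\J_g(\alpha)+\varepsilon'$ and $\mathcal E(\tilde\alpha)>1/\nu$. By Lemma \ref{lem-test}(2), $g_q[\tilde\alpha]>c/2$ for some $q\ge q_0$. Put $g'=g_q$. Proposition \ref{BtoF} now gives $\alpha'\in\A$ satisfying \eqref{sep}. Here we use part (1) of that proposition if $\A=\A_w$, and part (3) otherwise.

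Let $\B=\B_0$. By the hypothesis on $F$, there are an index $i$ and complex numbers $w^0_k$ of modulus one such that the vector
\[
\sigma=\big(2\re(F_{ik}(x_0,u^0)w_k^0)\big)_k\in\R^d
\]
is nonzero. Let $|\sigma|$ be its Euclidean length, and put
\[
c=\min\{1,|\sigma|\},\qquad g'=\min\{1,\delta^{-1/2}|x_i(\delta)-x_i(0)|\}.
\]
On $\B_0$ we have $g'[\beta]\le\C\sqrt\delta$. Let $\alpha'$ equal $(u^0,w^0)$ on $[0,\delta)$ and equal $\alpha$ afterwards. As $\delta\to0$, we have $\J_g(\alpha')\to\J_g(\alpha)$. Moreover, the state of $\alpha'$ satisfies
\[
\Big\|x_i(\delta)-x_i(0)-\sum_k\sigma_kW_k(\delta)\Big\|_2\le\C\delta .
\]
Since $(\sum_k\sigma_kW_k(\delta))^2=|\sigma|^2\delta$, it follows that $g'[\alpha']\to c$. Thus \eqref{sep} holds for small $\delta$.

\textbf{Step 3.} Let $g\in Z(\B)$, $V=\inf_\A\J_g$ and $\varepsilon>0$. Apply Step 2 to a nearly optimal $\alpha\in\B$, so that $\J_g(\alpha')<V+\varepsilon c/8$. Then
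\[
\J_{g-\varepsilon g'}(\alpha')<V-\frac{3\varepsilon c}8<V-\frac{\varepsilon c}4\le\inf_{\B}\J_{g-\varepsilon g'} .
\]
Hence $g-\varepsilon g'\notin Z(\B)$. As $\varepsilon$ is arbitrary, $Z(\B)$ has empty interior.
\end{proof}

\subsection{Nonexistence for smooth terminal costs}
The obstruction here is an exclusion principle: an observable cannot commute with its own nonzero fermion noise. On a Fermi basis put
\[
\gamma(t)=(W_1(T)-W_1(t))/\sqrt{T-t},\qquad t<T.
\]
This self-adjoint unitary implements $\Upsilon$ on $\M_t$.

\begin{lem}\label{lem-pauli}
On a Fermi basis, let $dy=b\,dt+\sum_k\Sigma_k\,dW_k$, where $y$ is adapted and $b,\Sigma_k\in L^2_{\mathbb A}$. Write $\Delta_k=W_k(t)-W_k(t-\delta)$. Then, for a.e. $t$,
\begin{equation}\label{pauli}
\Sigma_k(t)=\lim_{\delta\to0}\frac{y(t)\Delta_k-\Delta_k\Upsilon(y(t))}{2\delta}\quad\text{in } L^2(\M).
\end{equation}
If $y$ is self-adjoint and $\Sigma_k$ is bounded, then $\Sigma_k(t)=0$ for a.e. $t$ at which $y(t)$ commutes with $\Sigma_k(t)\gamma(t)$.
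\end{lem}
\begin{proof}
Let $t$ be a Lebesgue point, in the mean square sense, of all the $\Sigma_l$. Let $\bar\Sigma_l$ be the average of $\Sigma_l$ over $[t-2\delta,t-\delta]$. Then $\bar\Sigma_l\to\Sigma_l(t)$, and
\[
y(t)=y(t-\delta)+\sum_l\bar\Sigma_l\Delta_l+o(\sqrt\delta)\quad\text{in } L^2(\M).
\]
The map $\partial a=a\Delta_k-\Delta_k\Upsilon(a)$ has norm at most $2\sqrt\delta$ on $L^2(\M)$ and vanishes on $L^2(\M_{t-\delta})$. By the CAR,
\[
\partial(\bar\Sigma_l\Delta_l)=\bar\Sigma_l(\Delta_l\Delta_k+\Delta_k\Delta_l)=2\delta\,\mathbf 1_{k=l}\bar\Sigma_k .
\]
This proves \eqref{pauli}.

Suppose that $y=y(t)$ commutes with $\Sigma\gamma(t)$, where $\Sigma=\Sigma_k(t)$. Then $y\Sigma=\Sigma\Upsilon(y)$, and hence $\Sigma^*y=\Upsilon(y)\Sigma^*$. It follows that
\[
m(\Sigma^*\partial y)=m\big((\Sigma^*y-\Upsilon(y)\Sigma^*)\Delta_k\big)=0 .
\]
By \eqref{pauli}, $\|\Sigma\|_2^2=0$.
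\end{proof}

\begin{proof}[\textbf{The proof of Theorem \ref{thm-explicit}}]
Take any control on any Fermi basis, and write \eqref{ball} as $dx_k=\Sigma_k\,dW_k$. The operators
\[
s_k(t)=\Sigma_k(t)\gamma(t)=\tfrac12\big(a_k(t)\gamma(t)+\gamma(t)a_k(t)^*\big)
\]
are self-adjoint contractions. Put
\[
\mathcal D=\int_0^T\Big\{\sum_{i,k}\|[x_i,s_k]\|_2^2+\sum_km(1-s_k^2)\Big\}dt .
\]
If $\mathcal D$ were zero, then for a.e. $t$ the operator $s_1(t)$ would be a unitary commuting with $x_1(t)$. Lemma \ref{lem-pauli} excludes this, so $\mathcal D>0$.

\textbf{Step 1.} We establish an It\^o formula for traces. Let $f$ be a polynomial or a word of exponentials. Let $Q_kf(x)[s]$ be the coefficient of $\varepsilon^2$ in the expansion of $m(f(x+\varepsilon s\,\mathbf e_k))$. We claim that $m(f(x(t)))$ is Lipschitz in $t$, and that
\begin{equation}\label{itotrace}
\frac d{dt}m(f(x))=\sum_kQ_kf(x)[s_k]\quad\text{a.e.}
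\end{equation}

Put $y=x(t+\delta)-x(t)$, which is $O(\sqrt\delta)$ in every $L^p$, $p<\infty$. Expand $m(f(x(t)+y))$ to second order, using Duhamel's formula for the exponentials. By H\"older's inequality the remainder is $O(\delta^{3/2})$. The other nonconstant terms are sums or integrals of terms $m(ay_i)$ and $m(ay_iby_j)$, with $a,b$ bounded in every $L^p(\M_t)$. The former vanish by \eqref{orth}. The latter are $O(\delta)$, which gives the Lipschitz property.

Now let $t$ be a Lebesgue point of the $\Sigma_i$, and put $\Delta_i=W_i(t+\delta)-W_i(t)$. Then $\|y_i-\Sigma_i(t)\Delta_i\|_2=o(\sqrt\delta)$. By H\"older's inequality and \eqref{orth},
\[
m(ay_iby_j)=m\big(a\Sigma_i\Upsilon(b\Sigma_j)\Delta_i\Delta_j\big)+o(\delta)=\delta\,\mathbf 1_{i=j}\,m(as_ibs_i)+o(\delta).
\]
This proves \eqref{itotrace}.

\textbf{Step 2.} We estimate $\Phi$. For $y=\epsilon\cdot x$, \eqref{itotrace} gives $\frac d{dt}m(y^2)=\sum_km(s_k^2)\le n$ and
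\begin{align*}
\frac d{dt}m(y^4)&=\sum_k\big\{4m(y^2s_k^2)+2m(ys_kys_k)\big\}\\
&=\sum_k\big\{6m(y^2s_k^2)-\|[y,s_k]\|_2^2\big\}\le6n\,m(y^2)-\sum_k\|[y,s_k]\|_2^2 .
\end{align*}
The classical process $Y=\epsilon\cdot(x_0+B)$ satisfies $\frac d{dt}\E Y^2=n$ and $\frac d{dt}\E Y^4=6n\,\E Y^2$. The average of $\|[y,s_k]\|_2^2$ over $\epsilon$ is $\sum_i\|[x_i,s_k]\|_2^2$. Since also $\frac d{dt}m(x_k^2)=m(s_k^2)$, we obtain
\begin{equation}\label{quartic}
m(\Phi(x(T)))\le\E\,\Phi(x_0+B(T))-\mathcal D .
\end{equation}

\textbf{Step 3.} We estimate a word $f=e^{\ii\lambda_1x_{j_1}}\cdots e^{\ii\lambda_rx_{j_r}}$. Put $\Lambda=\|f\|_\circ$, and divide $[0,\Lambda]$ into consecutive intervals of lengths $|\lambda_1|,\dots,|\lambda_r|$. On the $l$-th interval let $\chi_k=\mathbf 1_{j_l=k}\operatorname{sgn}\lambda_l$. Let $f_{p,q}$ be the part of the word corresponding to $[p,q]$, and let $\mu_k=\int_0^\Lambda\chi_k$. Duhamel's formula gives
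\[
Q_kf(x)[s]=-\iint_{0<p<q<\Lambda}\chi_k(p)\chi_k(q)\,m(asbs)\,dp\,dq,
\]
where $a=f_{q,\Lambda}f_{0,p}$ and $b=f_{p,q}$. These are unitaries with $m(ab)=m(f)$. Since $\|[e^{\ii\lambda x_i},s]\|_2\le|\lambda|\,\|[x_i,s]\|_2$, both $\|[a,s]\|_2$ and $\|[b,s]\|_2$ are at most $\Lambda\max_i\|[x_i,s]\|_2$. Furthermore,
\[
m(asbs)-m(ab)=\tfrac12m([a,s][b,s])-\tfrac12m\big((ab+ba)(1-s^2)\big).
\]
The double integral of $\chi_k(p)\chi_k(q)$ over $p<q$ equals $\mu_k^2/2$. Hence \eqref{itotrace} yields
\[
\Big|\frac d{dt}m(f(x))+\frac{|\mu|^2}2m(f(x))\Big|\le\Lambda^4\sum_{i,k}\|[x_i,s_k]\|_2^2+\Lambda^2\sum_km(1-s_k^2).
\]
On scalars $f(x)=e^{\ii\mu\cdot x}$, so that $\E f(x_0+B(T))=e^{-|\mu|^2T/2}f(x_0)$. Integrating, we get
\begin{equation}\label{word}
|m(f(x(T)))-\E f(x_0+B(T))|\le(\Lambda^2+\Lambda^4)\,\mathcal D .
\end{equation}

\textbf{Step 4.} By \eqref{quartic} and \eqref{word}, every control on every Fermi basis satisfies
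\[
\J\ge\re\E\,h(x_0+B(T))+(\kappa-[\psi])\mathcal D>\re\E\,h(x_0+B(T)).
\]
On the other hand, for $a_i=u_iw_i$ the system \eqref{ball} is \eqref{system} with $D=0$, $F_{ik}=\frac12\mathbf 1_{i=k}u_i$ and $K_i=[0,1]$. On the Bose basis over $\mathbb C$, the control $u=w=1$ gives $x=x_0+B$. By Theorem \ref{thm-value},
\[
V_w\le V_e\le V_s\le v_1\le\re\E\,h(x_0+B(T)).
\]
The two estimates prove the theorem.
\end{proof}

\subsection{Existence for uncontrolled noise}
\begin{proof}[\textbf{The proof of Theorem \ref{thm-exist}}]
Since $w\equiv1$, the Euler cost of a step control depends only on the joint moments of the $u_j$ and the $e_{jk}=\Delta_jW_k/\sqrt\delta$. The dependence is continuous, as in Step 2 of the proof of Proposition \ref{BtoF}.

\textbf{Step 1.} We prove that $V_s=V_e$. Take a step control on an embeddable Fermi basis $\M$. Let $e'_{jk}$ be the normalized increments in $\CC$. Let $c\in\CC_{t_1}$ be the field of a real unit vector supported in $I_0$ and of mean zero. The formula
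\[
\iota(a)=\tfrac12(a+\Upsilon a)\otimes1+\tfrac12(a-\Upsilon a)\otimes c
\]
defines a trace-preserving $*$-homomorphism $\M\to\M\bar\otimes\CC$ with $e'_{jk}\iota(a)=\iota(\Upsilon a)e'_{jk}$. The unitary
\[
z_{jk}=\big(1+e'_{jk}\iota(e_{jk})\big)/\sqrt2
\]
conjugates $\iota(e_{jk})$ to $e'_{jk}$. It commutes with $\iota(\M_{t_j})$, and with $\iota(e_{j'k'})$ and $e'_{j'k'}$ for $(j',k')\ne(j,k)$.

Put $z=\prod z_{jk}$ and $\theta=z\,\iota(\cdot)z^*$. Then $(\theta(u_j),e'_{jk})$ has the same joint moments as $(u_j,e_{jk})$. Each component of $\theta(u_j)$ is a finite sum of terms $b\otimes P$, where $b\in\M$ and $P$ is a monomial in $c$ and the $e'_{j'k}$ with $j'<j$.

Choose further fields $c_0,\dots,c_{2p}$ of real orthonormal vectors in $I_0$, anti-commuting with $c$ and with all $e'_{jk}$. The elements $\ii c_0c_\nu$, $1\le\nu\le2p$, generate a copy of $M_{2^p}$ in $\CC_{t_1}$. This copy commutes with $c$ and the $e'_{jk}$ and is independent of them. For $j\ge1$, replace the finitely many coefficients $b$ by joint matrix models in this copy, and round the resulting sums. Keep the scalar $u_0$. We obtain controls in $\A_s$ whose joint moments with the $e'_{jk}$ converge, as $p\to\infty$, to those of $(u_j,e_{jk})$. By Lemma \ref{lem-est}, every control in $\A_e$ is approximated by $\A_s$. Hence $V_s=V_e$.

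\textbf{Step 2.} For a control $u$, let $a_j$ be its average over $I_j$, and let $a_{-1}$ be a fixed admissible scalar. The delayed average $\bar u$, equal to $a_{j-1}$ on $I_j$, is admissible because the $K_l$ are intervals. Let $x$ and $\bar x$ be the states of $u$ and $\bar u$. Since $D$ is affine in $u$, Lemma \ref{lem-est}(1) gives, for $j\ge1$,
\[
\int_{I_j}\{D(x,u)-D(x,\bar u)\}\,dt=\delta\{D(x(t_j),a_j)-D(x(t_{j-1}),a_{j-1})\}+O(\delta^{3/2})
\]
in $L^2(\M)$. The main terms telescope. As $F$ does not depend on $u$, Gronwall's inequality gives $\sup_t\|x(t)-\bar x(t)\|_2\le\C\sqrt\delta$. Applying Jensen's inequality to $\re m(L(x(t_j),\cdot))$ on each $I_j$, we conclude that
\begin{equation}\label{jensen}
\J(\bar u)\le\J(u)+\C\sqrt\delta .
\end{equation}

\textbf{Step 3.} Let $u^\nu$ be a minimizing sequence for $\J_g$ in $\A_e$ or in $\A_w$, on bases $\M^\nu$. Fix a free ultrafilter $\omega$. The tracial ultraproduct $\M=\prod_\omega\M^\nu$ is a Fermi basis, with $\M_t=\prod_\omega\M_t^\nu$ and the induced $\Upsilon$ and $W$. It is embeddable if all the $\M^\nu$ are.

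The path $Y(t)=(\int_0^tu^\nu\,dr)_\omega$ is adapted and Lipschitz in the Hilbert space $L^2(\M)^\ell$. Hence $Y(t)=\int_0^tu\,dr$ for a strongly measurable $u$. For a.e. $t$, $u(t)$ is the $L^2$-limit of left difference quotients, which lie in $\M_t$ and have spectra in the $K_l$. Thus $u$ is a control. Its delayed average is the ultraproduct of those of the $u^\nu$, so $\J^\delta(\bar u)=\lim_\omega\J^\delta(\bar u^\nu)$. By Lemma \ref{lem-est}(3) and \eqref{jensen},
\[
\J(\bar u)\le\lim_\omega\J(u^\nu)+\C\sqrt\delta .
\]
Letting $\delta\to0$ gives $\J(u)\le\lim_\omega\J(u^\nu)$. This holds for every expression $h$, and so it extends to $\J_g$ by uniform approximation. Therefore $u$ is optimal.
\end{proof}

\end{document}
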